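# Reading Translated LF Specifications in Classical Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A specification in the Edinburgh Logical Framework (LF) can be translated into hereditary Harrop formulas about a predicate *hastype*, with the typing premises for strictly occurring variables left out. The known correctness results concern intuitionistic provability. We ask what the same formulas entail classically.

For type checking nothing changes: a closed term satisfies the translation of a valid closed type in all full set-theoretic models exactly when it encodes an LF object of that type. Proof search for a closed base type $P$ behaves differently. If all dependent clause variables are strict, then $P$ is nonempty in all Henkin models exactly when $\neg\neg P$ is inhabited in LF with *ex falso*. If these variables also have strict occurrences in their targets that lie beneath constants only, then $P$ is nonempty in all full models exactly when it is inhabited using double negation elimination. Neither hypothesis can be dropped. Without strictness, omitting redundant premises can even change which queries follow classically.

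Finally, for every signature, one extra clause per object constant and one extra conjunct in the query make classical consequence agree with LF inhabitation.

## 1. Introduction

LF [6] represents judgments by dependent types and derivations by the objects that inhabit them. Felty and Miller [3] encoded LF typing in the logic of higher-order hereditary Harrop formulas (*hohh*). Snow, Baelde and Nadathur [13] adapted the encoding to proof search and removed some redundant typing premises. Southern and Nadathur [14] removed more of them, using a recursive notion of *strictness*. In discussing existential variables, they also singled out the specifications in which every dependent variable is strict.

The output of these translations is an ordinary theory over simply typed λ-terms. It could be given to a classical higher-order prover as easily as to λProlog. What would a proof found in this way tell us about the LF specification?

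It need not tell us that the query has an inhabitant. Consider

$$c:(a\to b)\to P,\qquad e:a\to P .$$

No closed LF object has type $P$. Classically, however, either something has type $a$ and $e$ applies, or nothing does, in which case every function has type $a\to b$ and $c$ applies.

We study two classical readings. Henkin models give the semantics of classical logic over simply typed λ-terms. Full models contain all set-theoretic functions, and so also validate description and choice. We make four contributions.

1. We show that type checking is exact under both readings, for every signature, with or without the strictness optimization (Theorem 6).
2. We characterize proof search over Henkin models, for closed base types, by one additional inference rule (Theorem 7). For strict signatures it amounts to LF inhabitation of the doubly negated query (Theorem 8). For other signatures the naive and optimized translations can disagree.
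3. Under a stronger form of strictness, we show that such proof search over full models amounts to inhabitation with double negation elimination (Theorem 10). Ordinary strictness does not suffice for this.
4. We give a guard on queries that recovers LF inhabitation under both readings, for every signature, without altering the translated clauses (Theorem 12).

To our knowledge, these translations have not been studied classically before. Czajka [1] proves a shallow embedding of proof-irrelevant pure type systems sound for minimal first-order logic. Rothgang, Rabe and Benzmüller [12] give a sound and complete translation into classical higher-order logic, but from a source logic that is itself classical.

We borrow several techniques. Term models for type assignment go back to Hindley [7], and the passage from a term model to a full one is due to Friedman [4]. Our additional rule is a form of the restart device used for goal-directed classical proof search [10]. Theorem 8 has the shape of Glivenko's theorem [5], although that theorem fails for predicate logic with universal quantifiers. The guard follows Läuchli's idea [9] that invariant realizers capture intuitionistic first-order provability, together with the use of logical relations to isolate λ-definable elements [8, 11].

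Section 2 presents the translations. Section 3 constructs countermodels and treats type checking. Sections 4 and 5 treat proof search under the two readings, Section 6 introduces the guard, and Section 7 concludes.

## 2. LF Specifications and Their Translations

### 2.1 Types as Formulas

Throughout, $\Sigma$ is a finite valid LF signature, and LF expressions are canonical. We write $\iota$ and $\kappa$ for the simple types *lf-obj* and *lf-type* of [14]. An *object type* is a simple type built from $\iota$ alone. Erasing dependencies gives each object constant an object type, and each type constant a simple type with target $\kappa$.

*Terms* are simply typed λ-terms over these constants and a countably infinite supply of variables of each object type. They are taken modulo $\beta\eta$ and analyzed in long normal form. We write $T_\tau$ for the terms of type $\tau$. A *head* is a constant or variable. Terms of type $\kappa$ have the form $a\,\vec u$. We call them *base types* and denote them by $P,Q,R$, whether or not they are valid in LF.

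To treat all the translations together, we allow a binder to be marked as *unchecked*:

$$A,B ::= Q\mid \Pi x{:}A.B\mid \Pi^\circ x{:}A.B .$$

Each such type determines a predicate:

$$
\begin{aligned}
[\![Q]\!]\,t &= \mathit{hastype}\ t\ Q,\\
[\![\Pi x{:}A.B]\!]\,t &= \forall x.\,[\![A]\!]\,x\supset[\![B]\!]\,(t\,x),\\
[\![\Pi^\circ x{:}A.B]\!]\,t &= \forall x.\,[\![B]\!]\,(t\,x).
\end{aligned}
$$

We write a type as $\Delta.Q$, where the *prefix* $\Delta$ lists the binders $x_1{:}A_1,\dots,x_n{:}A_n$ and $Q$ is the *target*. We abbreviate $B[\vec t/\vec x]$ to $B[\vec t\,]$. For variables $\vec y$, the set $\Delta[\vec y]$ consists of the declarations $y_i:A_i[\vec y]$ for the checked binders.

A *program* $\Gamma$ is a finite set of declarations $h:A$, at most one for each head. It stands for the formulas $[\![A]\!]\,h$. Goal-directed search in *hohh* on these formulas reduces to two rules:

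$$
\frac{\Gamma\cup\Delta[\vec y]\vdash t\,\vec y:Q[\vec y]}{\Gamma\vdash t:\Delta.Q}\ \textit{intro}
\qquad
\frac{(h:\Delta.Q)\in\Gamma\qquad \Gamma\vdash t_i:A_i[\vec t\,]\ \text{ for checked } i}{\Gamma\vdash h\,\vec t:Q[\vec t\,]}\ \textit{backchain}
$$

In *intro*, $\Delta$ is nonempty and the $\vec y$ are distinct and fresh. Both rules are intuitionistically sound for the associated formulas. Induction on derivations gives the following.

**Lemma 1.** *Suppose $\Gamma\vdash t:A$.*

1. *If a substitution $\theta$ takes every declaration of $\Gamma$ to a declaration of $\Gamma'$, then $\Gamma'\vdash t\theta:A\theta$.*
2. *The judgment remains derivable when the declarations of heads not occurring in $t$ are removed.*

The *naive translation* of $\Sigma$ is the program consisting of its object declarations, with annotations on λs erased and no binder marked. We also call this program $\Sigma$. We rely on [13, Theorem 1]:

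> If $\Gamma$ is a valid context and $A$ is a valid type in it, then $\Sigma\cup\Gamma\vdash t:A$ holds exactly when $t$ is the erasure of a canonical LF object of type $A$.

We therefore identify canonical LF expressions with their erasures. In particular, $a\,\vec u$ is valid when the $\vec u$ check, by the rules above, against the argument types in the kind of $a$. We also use the substitution property and the uniqueness of types in LF [6].

### 2.2 Strictness

The types declared in $\Sigma$ are *clause types*, and queries are *goal types*. The argument types of a clause type are goal types, and those of a goal type are clause types.

Fix a clause type $\Pi\vec x{:}\vec A.Q$. Its *flexible* variables are $\vec x$ and the variables bound in the prefixes of enclosing clause types. A *pattern occurrence* of $x_i$ in a base type $R$ is a subterm $x_i\,\vec y$ such that

- the $\vec y$ are, up to $\eta$, distinct variables λ-bound in $R$, and
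- no head above this subterm is flexible.

We define *exposed* base types and *strict* variables together, by induction. The target $Q$ is exposed. If $x_i$ has a pattern occurrence in an exposed base type, then $x_i$ is strict and every base type occurring in $A_i$ is exposed.

A *translation* of a signature or query is obtained by marking any collection of strict binders of its clause types. We write $\Sigma^*$ for the translation that marks them all. Induction on types shows that marking more binders strengthens clause formulas and weakens goal formulas. Hence, for every translation $\Sigma'$,

$$\Sigma^*\ \text{entails}\ \Sigma',\qquad \Sigma'\ \text{entails}\ \Sigma. \tag{1}$$

Our definition covers the criteria of [13, 14], provided that they treat all the variables listed above as flexible. The rules printed in [14] instead restart with no flexible variables inside a premise, and this must be avoided. Take $j_0:j$ and $p:j\to\mathit{Type}$, no constant of type $i$, and

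$$c:\Pi F{:}i\to j.\ ((\Pi x{:}i.\,p\,(F\,x))\to p\,j_0)\to r .$$

If $F$ were treated as rigid, $x$ would go unchecked, and $c\,(\lambda x.j_0)\,(\lambda y.\,y\,j_0)$ would be accepted at the empty type $r$. We therefore reprove intuitionistic correctness, following the argument of [13, 14].

**Lemma 2.** *Let $\Pi\vec x{:}\vec A.Q$ be valid in a valid context $\Gamma$, and let $\theta=[\vec t/\vec x]$ for arbitrary terms $\vec t$. If $Q\theta$ is valid in $\Gamma$ and $x_i$ is strict, then $A_i\theta$ is valid in $\Gamma$ and $t_i$ has this type.*

*Proof.* We use induction on the definition of strictness. We show simultaneously that, if an exposed type $R$ lies under binders $\Theta$ within some $A_j$, then $\Gamma,\Theta\theta$ is a valid context and $R\theta$ is valid in it. This follows from the validity of $A_j\theta$. For the target $Q$, with $\Theta$ empty, it is our hypothesis.

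Let $x_i\,\vec y$ be a pattern occurrence in such an $R$. Follow the path to it in the validity derivations of $R$ and $R\theta$. No head on the path is changed by $\theta$, so the two derivations use corresponding rules. By the substitution property, the contexts and expected types remain valid along the path. We arrive at judgments

$$\Gamma,\vec x{:}\vec A,\Theta'\vdash x_i\,\vec y:B
\qquad\text{and}\qquad
\Gamma,\Theta'\theta\vdash t_i\,\vec y:B\theta .$$

Let $y_j$ have type $C_j$ in $\Theta'$. The $y_j$ are distinct, so the first judgment and uniqueness of types give $A_i=\Pi\vec y{:}\vec C.B$. Thus the only variables of $\Theta'$ in $t_i\,\vec y$ or $B\theta$ are among $\vec y$, and those in $C_j\theta$ are among $y_1,\dots,y_{j-1}$. Lemma 1(2) removes the other declarations. Abstracting $\vec y$ gives both conclusions. ∎

**Proposition 3.** *Let $A$ be a valid closed type, and let $\Sigma'$ and $A'$ be translations of $\Sigma$ and $A$. For any term $t$, we have $\Sigma'\vdash t:A'$ if and only if $t$ is a closed LF object of type $A$.*

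*Proof.* From right to left, discard the premises for unchecked binders.

Conversely, we use induction on the derivation. We maintain that the context and goal are valid when marks are forgotten, and that all marked binders are strict. Instantiating flexible variables of an enclosing clause preserves pattern occurrences, so it preserves strictness.

The *intro* case is immediate. For *backchain*, we show by induction on $i$ that $t_i$ has the LF type $A_i[\vec t\,]$. If the binder is unchecked, this is Lemma 2. Otherwise $A_i[\vec t\,]$ is valid by substitution, and the outer induction hypothesis applies. ∎

A marked clause type is *tight* if none of its checked variables occurs in its scope, and the types of those variables are tight goal types. A goal type is tight if its argument types are tight clause types. Tightness is preserved by substitution.

We call $\Sigma$ a *strict signature* if every type declared in $\Sigma^*$ is tight. This expresses the restriction considered in [14, Section 7]: the dependent variables of clauses are all strict.

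### 2.3 Classical Consequence

A *Henkin model* has a nonempty domain $D_\tau$ for each simple type over $\iota$ and $\kappa$, where $D_{\sigma\to\tau}$ is a set of functions from $D_\sigma$ to $D_\tau$. It interprets the constants, has enough functions to give every term a value, and interprets each predicate by an arbitrary relation. It is *full* if $D_{\sigma\to\tau}$ always contains all functions.

We write $\models_H$ and $\models_F$ for consequence over Henkin models and over full models. For a closed base type $P$, put

$$\mathit{inh}(P)=\exists m.\ \mathit{hastype}\ m\ P .$$

## 3. Constructing Countermodels

### 3.1 Saturating a Program

A classical proof of $\mathit{inh}(P)$ may assume that $P$ is empty. We record this assumption in a rule. For a closed base type $P$, let $\vdash_P$ be generated by *intro*, *backchain* and

$$\frac{\Gamma\vdash_P s:P}{\Gamma\vdash_P t:Q}\ \textit{abort}$$

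where $t$ and the base type $Q$ are arbitrary. Lemma 1(1) also holds for $\vdash_P$, but Lemma 1(2) does not.

In this section, $\Vdash$ is either $\vdash$ or $\vdash_P$. In the first case every program is called *consistent*. In the second, a program is consistent if it derives no judgment $s:P$. An infinite set of declarations derives whatever its finite subsets derive.

**Lemma 4.** *Every consistent program extends to a consistent set of declarations $\Gamma_\infty$, in which only variables are newly declared, with the following property. For every type $\Delta.Q$ and term $t$ of the corresponding simple type, either*

1. *$\Gamma_\infty\Vdash t:\Delta.Q$, or*
2. *there are variables $\vec y$ with $\Delta[\vec y]\subseteq\Gamma_\infty$ and $\Gamma_\infty\nVdash t\,\vec y:Q[\vec y]$.*

*Proof.* A *stage* is a consistent program together with a finite set $X$ containing all its declared and free variables. An *extension* is a larger stage whose new declarations concern only variables outside $X$.

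Suppose a stage $(\Gamma,X)$ does not derive $t:\Delta.Q$, and $X$ contains the free variables of this judgment. We claim that there are variables $\vec y$ and an extension containing $\Delta[\vec y]$, no further extension of which derives $t\,\vec y:Q[\vec y]$. No further extension then derives $t:\Delta.Q$ either, since we could invert *intro* and rename its variables to $\vec y$ by Lemma 1(1).

We prove the claim by induction on the number of head occurrences in $t$. Choose distinct $\vec y$ outside $X$, and put $\Gamma_1=\Gamma\cup\Delta[\vec y]$ and $X_1=X\cup\{\vec y\}$. Then $\Gamma_1\nVdash t\,\vec y:Q[\vec y]$. In particular $\Gamma_1$ is consistent, since otherwise *abort* would derive this judgment. Write $t\,\vec y=h\,\vec u$. A consistent program can derive the judgment only by backchaining on $h$.

*The head $h$ is undeclared in $\Gamma_1$, or its target instantiated by $\vec u$ differs from $Q[\vec y]$.* This remains so in every extension of $(\Gamma_1,X_1)$, which is therefore the required stage.

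*The target matches.* Then some checked premise $u_i:B$ is not derivable from $\Gamma_1$. The induction hypothesis gives an extension beyond which this premise is never derivable. This extension is the required stage.

Now enumerate the countably many pairs $(t,\Delta.Q)$. For each in turn, add its free variables to $X$, and apply the claim if the judgment is not yet derivable. Let $\Gamma_\infty$ be the union of the resulting programs. ∎

### 3.2 Two Models

We build two models from $\Gamma_\infty$. Each comes with a relation $d\triangleright t$, read "$d$ represents $t$", and an element $\hat h\triangleright h$ for every head $h$. A constant $c$ denotes $\hat c$.

In the *term model* $\mathcal T$, we take $D_\tau=T_\tau$, let $\triangleright$ be equality, and put $\hat h=h$. A term of function type is determined by its application to a fresh variable, so this is a Henkin structure.

For the *full model* $\mathcal F$ we adapt Friedman's construction [4]. Take $D_\iota=T_\iota\cup\{\star\}$ and $D_\kappa=T_\kappa\cup\{\star\}$. At these types, $d\triangleright t$ means $d=t$. At function types, $f\triangleright t$ means that $d\triangleright s$ always implies $f\,d\triangleright t\,s$. For a fully applied head, put

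$$
\hat h\,d_1\cdots d_n=
\begin{cases}
h\,s_1\cdots s_n&\text{if }d_i\triangleright s_i\text{ for all }i,\\
\star&\text{if some }d_i\text{ represents no term.}
\end{cases}
$$

By induction on types, $\hat h$ is well defined, $\hat h\triangleright h$, and each element represents at most one term. For the last point, if $f\triangleright t$ and $f\triangleright t'$, then applying $f$ to $\hat y$ for fresh $y$ gives $t\,y=t'\,y$.

For an assignment $\eta$ and a substitution $\theta$, write $\eta\triangleright\theta$ if $\eta(x)\triangleright x\theta$ for the free variables under consideration. The usual induction on terms shows that, in either model,

$$\eta\triangleright\theta\quad\Longrightarrow\quad\text{the value of }u\text{ under }\eta\text{ represents }u\theta. \tag{2}$$

In particular, every term has a representative. In both models, let $\mathit{hastype}\ d\ q$ hold when $d=\star$, or $q=\star$, or $\Gamma_\infty\Vdash d:q$.

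**Lemma 5.** *In either model, let $\eta\triangleright\theta$.*

1. *If $(h:A\theta)\in\Gamma_\infty$, then $[\![A]\!]$ holds of $\hat h$ under $\eta$.*
2. *If $[\![A]\!]$ holds of $d$ under $\eta$ and $d\triangleright t$, then $\Gamma_\infty\Vdash t:A\theta$.*

*Proof.* We prove both parts by induction on the number of $\Pi$s in $A=\Delta.Q$.

For the first, take $\vec d$ satisfying the checked premises. If some $d_i$ represents no term, then $\hat h\,\vec d=\star$ and the conclusion holds. Otherwise let $d_i\triangleright t_i$. The second part gives derivations of the checked premises, so *backchain* derives $h\,\vec t:(Q\theta)[\vec t\,]$. By (2), this is the atom whose truth is required.

For the second, suppose the judgment is not derivable, and take $\vec y$ from Lemma 4. By the first part, the elements $\hat y_i$ satisfy the premises of $[\![A]\!]\,d$. Its conclusion therefore holds. By (2), the arguments of that atom are $t\,\vec y$ and $(Q\theta)[\vec y]$. Neither is $\star$, so $\Gamma_\infty\Vdash t\,\vec y:(Q\theta)[\vec y]$, contrary to the choice of $\vec y$. ∎

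### 3.3 Type Checking

**Theorem 6.** *Let $A$ be a valid closed type, let $\Sigma'$ and $A'$ be any translations of $\Sigma$ and $A$, and let $t$ be a closed term. The following are equivalent:*

1. *$t$ is an LF object of type $A$;*
2. *$\Sigma'\models_H[\![A']\!]\,t$;*
3. *$\Sigma'\models_F[\![A']\!]\,t$.*

*Proof.* The first statement implies the second by Proposition 3, and the second implies the third.

Assume the third. Saturate $\Sigma'$ with respect to $\vdash$. By Lemma 5(1), $\mathcal F$ is a full model of $\Sigma'$. Lemma 5(2) then gives $\Gamma_\infty\vdash t:A'$. Since $t$ is closed, Lemma 1(2) gives $\Sigma'\vdash t:A'$, and Proposition 3 applies. ∎

Thus a closed witness that a classical prover has verified can always be translated back into LF, even if the verification uses choice.

## 4. Proof Search over Henkin Models

### 4.1 A Double Negation Theorem

A classical existence proof need not supply a witness. The rule *abort* accounts for everything that this adds.

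**Theorem 7.** *For any translation $\Sigma'$ and closed base type $P$, we have $\Sigma'\models_H\mathit{inh}(P)$ if and only if $\Sigma'\vdash_P s:P$ for some term $s$.*

*Proof.* In a model where $P$ is empty, all three rules preserve truth. If such a model satisfied $\Sigma'$, a derivation of $s:P$ would make $P$ nonempty, a contradiction.

If there is no such derivation, then $\Sigma'$ is consistent, and we saturate it with respect to $\vdash_P$. The model $\mathcal T$ satisfies $\Sigma'$ by Lemma 5(1). In it $P$ is empty, by consistency. ∎

The rule *abort* accepts ill-typed terms, so it is not yet a rule of LF. In a strict signature, however, the terms that are checked never enter the index of a type. We can therefore replace them without disturbing the rest of a derivation.

Let $\Sigma^\bot$ extend $\Sigma$ with a new type $\bot$ and, for each family $a:\Pi\vec x{:}\vec K.\mathit{Type}$ of $\Sigma$, a constant

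$$\mathit{efq}_a:\Pi\vec x{:}\vec K.\ \bot\to a\,\vec x .$$

Write $\neg A$ for $A\to\bot$.

**Theorem 8.** *Let $\Sigma$ be strict, let $\Sigma'$ be any translation of it, and let $P$ be a valid closed base type. Then*

$$\Sigma'\models_H\mathit{inh}(P)\quad\Longleftrightarrow\quad \neg\neg P\text{ is inhabited over }\Sigma^\bot .$$

*The implication from right to left holds for every signature.*

*Proof.* Let $t$ inhabit $\neg\neg P$, and suppose $P$ is empty in some model of $\Sigma'$. By (1), the model satisfies the naive translation. Interpret $\bot$ as $P$, and interpret each $\mathit{efq}_a$ arbitrarily. The new clauses hold vacuously, so $[\![\neg\neg P]\!]\,t$ is true. The identity function satisfies $[\![\neg P]\!]$. Applying $t$ to it gives an element of $P$, a contradiction.

Conversely, (1) and Theorem 7 give $\Sigma^*\vdash_P s:P$. Let $E$ consist of a new constant $n:\neg P$ and the declarations of the $\mathit{efq}_a$, with their strict variables $\vec x$ unchecked. We show that, for tight $\Gamma$ and $A$ in the language of $\Sigma$,

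$$\Gamma\vdash_P t:A\quad\Longrightarrow\quad \Gamma\cup E\vdash t':A\ \text{ for some }t'. \tag{3}$$

The proof is by induction on the derivation. All its programs and goals are tight.

*The last rule is intro.* The induction hypothesis gives a term $u'$ for the premise. Take $t'=\lambda\vec y.u'$.

*The last rule is backchain.* Keep the unchecked arguments, and replace each checked argument by the term given by the induction hypothesis. The checked variables occur neither in the argument types nor in the target. These types are therefore unchanged, and *backchain* applies again.

*The last rule is abort.* The goal has the form $a\,\vec u$, and the induction hypothesis gives $s':P$. Take $t'=\mathit{efq}_a\,\vec u\,(n\,s')$. No premises for $\vec u$ are needed, since these arguments are unchecked.

Hence $\Sigma^*\cup E\vdash s':P$ for some $s'$. This program is a translation of the valid signature $\Sigma^\bot,n{:}\neg P$. By Proposition 3, $s'$ is an LF object over that signature. So $\lambda n.\,n\,s'$ inhabits $\neg\neg P$. ∎

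### 4.2 The Need for Strictness

Theorem 8 shows that all translations of a strict signature agree, over Henkin models, on valid closed base queries. A single dependent variable that is not strict can destroy this agreement.

**Example 1.** Take types $i,j,P$, a family $q:(i\to j)\to\mathit{Type}$, and

$$c_1:\Pi F{:}i\to j.\ q\,F\to P,\qquad c_2:\Pi x{:}j.\ q\,(\lambda y.x),\qquad e:i\to P .$$

The variable $x$ is strict, but $F$ is not. For any $z$ of simple type $\iota$,

$$\Sigma^*\vdash_P c_1\,(\lambda y.z)\,(c_2\,z):P .$$

Indeed, the premise $y{:}i\vdash_P z:j$ follows by *abort* from $e\,y:P$, and the argument of $c_2$ is unchecked. Thus $\Sigma^*\models_H\mathit{inh}(P)$.

The naive translation, on the other hand, holds in any full structure where *hastype* is empty. It does not entail $\mathit{inh}(P)$ under either reading. By the unrestricted half of Theorem 8, $\neg\neg P$ is not inhabited. So a premise that is redundant for *hohh* is essential classically.

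**Example 2.** Theorem 8 needs its hypothesis even for the naive translation. Take types $i,j,b,P$, constants $b_1,b_2:b$ and $e:i\to P$, a binary family $\mathit{eq}$ over $i\to b$ with constructor $\mathit{refl}:\Pi G{:}i\to b.\,\mathit{eq}\,G\,G$, and

$$
\begin{aligned}
c:{}&\Pi F{:}i\to j\to b.\ \Pi X{:}i\to j.\ \Pi Y{:}i\to j.\\
&\mathit{eq}\,(\lambda y.F\,y\,(X\,y))\,(\lambda y.b_1)\to
\mathit{eq}\,(\lambda y.F\,y\,(Y\,y))\,(\lambda y.b_2)\to P .
\end{aligned}
$$

The equations hold for $F=\lambda y.\lambda u.u$, $X=\lambda y.b_1$ and $Y=\lambda y.b_2$. All three typing premises follow by *abort*. Hence $\Sigma\models_H\mathit{inh}(P)$.

Suppose $\neg\neg P$ were inhabited. Over $\Sigma^\bot,n{:}\neg P$, choose a smallest closed object whose type is $\bot$, $P$ or $i$. By minimality its head is $c$, and its last two arguments have head $\mathit{refl}$. The equations then force $F=\lambda y.\lambda u.u$, which does not have type $i\to j\to b$.

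## 5. Proof Search over Full Models

A full model can collect separately chosen witnesses into one function. This proves more queries, even for strict signatures.

**Example 3.** Take types $i,P$, a family $p:i\to\mathit{Type}$, and

$$c:\bigl(\Pi x{:}i.\ ((p\,x\to P)\to P)\to p\,x\bigr)\to P .$$

In a full model with $P$ empty, a choice function would satisfy the premise of $c$. Hence $\Sigma\models_F\mathit{inh}(P)$.

Now consider a shortest $\vdash_P$-derivation of any $s:P$ from $\Sigma$ and variable declarations of the forms $x:i$, $f:(p\,x\to P)\to P$ and $v:p\,x$. If it ends in *abort* or backchains on some $f$, it contains a shorter such derivation. If it backchains on $c$, it derives $p\,x$ for a new $x$. That requires *abort*, which again gives a shorter derivation. So there is none, and $\Sigma\not\models_H\mathit{inh}(P)$ by Theorem 7.

Full models also contain functions that represent no term, such as the *exotic* functions familiar from higher-order abstract syntax [2]. The following lemma identifies occurrences that exclude them.

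**Lemma 9.** *Suppose $x$ has a pattern occurrence in $Q$ above which all heads are constants. If $Q$ has a value other than $\star$ in $\mathcal F$ under an arbitrary assignment $\eta$, then $\eta(x)$ represents a term.*

*Proof.* We follow the path to the occurrence. For each subterm $u$ on it, with $\vec z$ the variables λ-bound above $u$, we show that the value of $\lambda\vec z.u$ represents a term. For $Q$ this is the hypothesis, and passing under an abstraction changes nothing.

Suppose $u=c\,u_1\cdots u_k$ and the value $f$ of $\lambda\vec z.u$ represents $r$. Choose variables $\vec w$ fresh for $r$. Applying $f$ to the elements $\hat w_i$ gives $r\,\vec w$, which is not $\star$. By the definition of $\hat c$, we have $r\,\vec w=c\,r_1\cdots r_k$ for some terms $r_j$. Whenever $\vec d\triangleright\vec s$, it follows that

$$f\,\vec d=c\,r_1[\vec s/\vec w]\cdots r_k[\vec s/\vec w].$$

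By the definition of $\hat c$ again, the value of $u_j$ at $\vec d$ represents $r_j[\vec s/\vec w]$. So the value of $\lambda\vec z.u_j$ represents $\lambda\vec w.r_j$.

At the end of the path, the value of $\lambda\vec z.\,x\,\vec y$ represents a term. The $\vec y$ are distinct members of $\vec z$. We therefore obtain $\eta(x)$ by permuting arguments and fixing the unused ones at representatives of terms. By (2), $\eta(x)$ represents a term. ∎

Call a strict signature *directly strict* if each unchecked variable of $\Sigma^*$ has a pattern occurrence in the target of its own clause type, beneath constants only. Binders inside the annotation of an unchecked binder are disregarded. The usual signatures for addition and list append are directly strict, as is Example 3.

Let $\Sigma^{cl}$ extend $\Sigma$ with a new type $\bot$ and, for each family $a$ of $\Sigma$, a constant

$$\mathit{dne}_a:\Pi\vec x{:}\vec K.\ \neg\neg(a\,\vec x)\to a\,\vec x .$$

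**Theorem 10.** *Let $\Sigma$ be directly strict, let $\Sigma'$ be any translation of it, and let $P$ be a valid closed base type. Then*

$$\Sigma'\models_F\mathit{inh}(P)\quad\Longleftrightarrow\quad P\text{ is inhabited over }\Sigma^{cl}.$$

*The implication from right to left holds for every signature.*

*Proof.* Suppose $P$ is empty in a full model of $\Sigma'$. Interpret $\bot$ as $P$. Let $\mathit{dne}_a\,\vec d\,f$ be a chosen element of type $a\,\vec d$ when there is one, and arbitrary otherwise. If there is none, every function satisfies $[\![\neg(a\,\vec x)]\!]$ at $\vec d$, so no $f$ satisfies the last premise of $\mathit{dne}_a$. We thus have a model of the naive translation of $\Sigma^{cl}$, and $P$ is not inhabited over that signature.

Conversely, suppose $P$ is not inhabited over $\Sigma^{cl}$. The signature $\Sigma_1=\Sigma^{cl},n{:}\neg P$ is strict. We first show that $\Sigma_1^*$ is consistent for $\vdash_\bot$. Otherwise we could remove *abort* as in the proof of (3), using $\mathit{dne}_a\,\vec u\,(\lambda w.s')$ for a goal $a\,\vec u$ and $s'$ itself for the goal $\bot$. Proposition 3 would give an LF inhabitant of $\bot$ over $\Sigma_1$. Abstracting $n$ and applying $\mathit{dne}$ would then give an inhabitant of $P$ over $\Sigma^{cl}$.

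Saturate $\Sigma_1^*$ with respect to $\vdash_\bot$. Keep the domains and constants of $\mathcal F$, but now let

$$\mathit{hastype}\ d\ q\quad\text{hold when}\quad q=\star\ \text{ or }\ \Gamma_\infty\vdash_\bot t:q\text{ for some }t .$$

By consistency and the declaration of $n$, the type $P$ is empty. By (1), it remains to show that this structure satisfies $\Sigma^*$.

Let $A=\Delta.Q$ range over the clause and goal types in $\Sigma^*$ outside the annotations of unchecked binders, and let $\eta\triangleright\theta$. We prove two statements by induction on $A$.

(a) If $A$ is a clause type and $(h:A\theta)\in\Gamma_\infty$, then $[\![A]\!]$ holds of every element under $\eta$.

(b) If $A$ is a goal type and $[\![A]\!]$ holds of some element under $\eta$, then $\Gamma_\infty\vdash_\bot t:A\theta$ for some $t$.

For (a), take $\vec d$ satisfying the premises. If $Q$ has value $\star$, we are done. Otherwise Lemma 9 gives $d_i\triangleright t_i$ for every unchecked $i$. The checked variables occur neither in $Q$ nor in the argument types. So (b) applies to each checked premise and supplies a term $t_i$ for it. Now *backchain* derives $h\,\vec t:(Q\theta)[\vec t\,]$, and this type is the value of $Q$ by (2).

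For (b), apply Lemma 4 to the type $(\Delta.\neg\neg Q)\theta$ and any term of its simple type. If the judgment is derivable, applying $\mathit{dne}$ under the prefix gives a term of type $A\theta$. Otherwise $\Gamma_\infty$ contains $(\Delta\theta)[\vec y]$ and a declaration $w:\neg(Q\theta)[\vec y]$. By (a), the elements $\hat y_i$ satisfy the premises of $[\![A]\!]$. Hence $\Gamma_\infty$ derives a term of type $(Q\theta)[\vec y]$. Applying $w$ contradicts consistency.

Statement (a), applied to the declarations of $\Sigma^*$, completes the proof. ∎

**Example 4.** Strictness alone does not suffice in Theorem 10. Take a type $i$, constants $b_1,b_2:i$, families $q:i\to\mathit{Type}$ and $p:((i\to i)\to i)\to\mathit{Type}$, and

$$r:q\,b_2,\qquad c:\Pi x{:}(i\to i)\to i.\ \ q\,(x\,(\lambda v.b_1))\to p\,(\lambda h.\,h\,(x\,h)).$$

This signature is strict, but the pattern occurrence of $x$ lies beneath the bound variable $h$. Let $P=p\,(\lambda h.\,h\,b_1)$.

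In any full model, let $x$ send constant functions to $b_2$ and all others to $b_1$. Then $h\,(x\,h)=h\,b_1$ for every $h$. The elements $x$ and $r$ satisfy the premises of $c$. So every translation entails $\mathit{inh}(P)$ over full models.

Now take the term structure for $\Sigma^{cl}$. Let $\mathit{hastype}\ t\ Q$ hold exactly when $Q$ is $i$, or $q\,b_2$, or $p\,(\lambda h.\,h\,(s\,h))$ for a term $s$ with $s\,(\lambda v.b_1)=b_2$. This satisfies all clauses of $\Sigma^{cl}$; those for $\mathit{dne}$ hold because $\bot$ is empty and truth does not depend on $t$. But $P$ is empty, since matching it forces $s=\lambda h.b_1$. Thus $P$ is not inhabited over $\Sigma^{cl}$.

## 6. Recovering LF Inhabitation

We return to arbitrary signatures. The model used for Theorem 6 gives every type an element, but it assigns the right types to closed terms. To make proof search exact, it suffices to add a condition that, in this model, forces a witness to represent a closed term.

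Introduce a predicate $\mathit{par}$ on $\iota\to\iota$. For an object type $\tau$ and $g$ of type $\iota\to\tau$, define

$$
\mathit{Par}_\iota(g)=\mathit{par}\ g,\qquad
\mathit{Par}_{\sigma\to\tau}(g)=\forall k.\ \mathit{Par}_\sigma(k)\supset\mathit{Par}_\tau(\lambda e.\,g\,e\,(k\,e)).
$$

This is a logical relation whose tuples are indexed by $\iota$. Let $\mathit{Par}(\Sigma)$ contain the *hohh* clause $\mathit{Par}_\tau(\lambda e.c)$ for each object constant $c$ of simple type $\tau$. For example, the clause for $\mathit{lam}:(\mathit{tm}\to\mathit{tm})\to\mathit{tm}$ is

$$\forall f.\ \bigl(\forall k.\ \mathit{par}\ k\supset\mathit{par}\,(\lambda e.f\,e\,(k\,e))\bigr)\supset\mathit{par}\,(\lambda e.\,\mathit{lam}\,(f\,e)).$$

To interpret $\mathit{par}$ in $\mathcal F$, we let the indices stand for environments, as Jung and Tiuryn do for their Kripke relations [8]. Fix a type-preserving map $\rho$ from variables onto variables, all of whose fibres are infinite. There are countably many substitutions that agree with $\rho$ outside a finite set. Since $D_\iota$ is countably infinite, we can list them as $(\theta_e)_{e\in D_\iota}$, with each appearing at least twice. Two further properties follow:

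- Every finite assignment of terms to variables extends to some $\theta_e$.
- For each $e$, every term has the form $s\theta_e$, because every variable is the image of a variable.

Say that a term $u$ *tracks* $g$ if $g\,e\triangleright u\theta_e$ for all $e$. Let $\mathit{par}\ g$ hold when some term tracks $g$.

**Lemma 11.** *For every object type $\tau$, the formula $\mathit{Par}_\tau(g)$ holds in $\mathcal F$ if and only if some term tracks $g$.*

*Proof.* We use induction on the type. The base case is the definition. At type $\sigma\to\tau$, if $u$ tracks $g$ and $s$ tracks $k$, then $u\,s$ tracks $\lambda e.\,g\,e\,(k\,e)$. With the induction hypothesis, this gives one direction.

Conversely, assume $\mathit{Par}_{\sigma\to\tau}(g)$. For each $s\in T_\sigma$, choose a function $k_s$ tracked by $s$. By the induction hypothesis, some term $u_s$ tracks $\lambda e.\,g\,e\,(k_s\,e)$. We first show that

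$$d\triangleright s\theta_e\quad\Longrightarrow\quad g\,e\,d\triangleright u_s\theta_e. \tag{4}$$

Change the value of $k_s$ at $e$ to $d$. The resulting function is still tracked by $s$, so its pointwise image under $g$ is tracked by some $u'$. Choose $e'\neq e$ with $\theta_{e'}=\theta_e$. Nothing has changed at $e'$, so $u'\theta_e=u_s\theta_e$. This proves (4).

By (4), $s\theta_e=s'\theta_e$ implies $u_s\theta_e=u_{s'}\theta_e$. Let $y$ be a variable of type $\sigma$ that is free in neither $s$ nor $u_s$. Choose $\theta_e$ to send $y$ to $s$ and to fix the other free variables of $s$, $u_s$ and $u_y$. Then $y\theta_e=s\theta_e$, and hence

$$u_s=u_y[s/y]. \tag{5}$$

Fix a variable $y_0$ of type $\sigma$, and let $X$ consist of $y_0$ and the free variables of $u_{y_0}$. For $y\notin X$, equation (5) gives $u_{y_0}=u_y[y_0/y]$. Replacing one variable by another erases nothing from a normal form, so the free variables of $u_y$ lie in $X\cup\{y\}$. For distinct $y,y'\notin X$, equation (5) now gives $u_y=u_{y'}[y/y']$. The term $u=\lambda y.u_y$ is therefore independent of the choice of $y\notin X$. Taking $y$ sufficiently fresh in (5), we get $u_s=u\,s$ for every $s$.

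Finally, fix $e$ and let $d\triangleright s_0$. Write $s_0=s\theta_e$. By (4), $g\,e\,d\triangleright(u\theta_e)\,s_0$. Thus $g\,e\triangleright u\theta_e$, and $u$ tracks $g$. ∎

**Theorem 12.** *Let $A$ be a valid closed type over any valid signature $\Sigma$, and let $\tau$ be its simple type. Let $\Sigma'$ and $A'$ be any translations, and put*

$$G=\exists m.\ \mathit{Par}_\tau(\lambda e.m)\wedge[\![A']\!]\,m .$$

*The following are equivalent:*

1. *$A$ is inhabited over $\Sigma$;*
2. *$G$ is intuitionistically provable from $\Sigma'\cup\mathit{Par}(\Sigma)$;*
3. *$\Sigma'\cup\mathit{Par}(\Sigma)\models_H G$;*
4. *$\Sigma'\cup\mathit{Par}(\Sigma)\models_F G$.*

*Proof.* Let $u$ be a term of object type with free variables among $\vec x$. Induction on $u$ derives

$$\mathit{Par}(\lambda e.\,u[g_1\,e/x_1,\dots,g_n\,e/x_n])$$

intuitionistically from $\mathit{Par}(\Sigma)$ and the hypotheses $\mathit{Par}(g_i)$, at the appropriate types. In particular $\mathit{Par}_\tau(\lambda e.t)$ is provable for closed $t$. With Proposition 3, this shows that the first statement implies the second. The second implies the third, and the third implies the fourth.

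Assume the fourth. Saturate $\Sigma'$ with respect to $\vdash$, and interpret $\mathit{par}$ in $\mathcal F$ as above. This model satisfies $\Sigma'$ by Lemma 5. It satisfies $\mathit{Par}(\Sigma)$ by Lemma 11, since each constant $c$ tracks $\lambda e.\hat c$.

Let $d$ witness $G$. By Lemma 11 there is a term $u$ with $d\triangleright u\theta_e$ for every $e$, so $u\theta_e$ does not depend on $e$. One $\theta_e$ fixes the free variables of $u$, and another renames them all to new variables. Hence $u$ is closed and $d\triangleright u$. Lemma 5(2) gives $\Gamma_\infty\vdash u:A'$. By Lemma 1(2) and Proposition 3, $u$ inhabits $A$. ∎

## 7. Conclusion

Classical reasoning leaves the translated typing judgments of LF unchanged, but it changes the answers to inhabitation queries. For a directly strict signature and a valid closed base type $P$, every translation behaves as follows.

| Reading of the translated program | $\mathit{inh}(P)$ follows exactly when |
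|---|---|
| Intuitionistic | $P$ is inhabited over $\Sigma$ |
| Henkin models | $\neg\neg P$ is inhabited over $\Sigma^\bot$ |
| Full models | $P$ is inhabited over $\Sigma^{cl}$ |

The example in the introduction and Example 3 show that the three rows differ. The guard of Section 6 reduces all three to LF inhabitation, with no restriction on the signature.

Two matters remain. We have not characterized unguarded consequence over full models beyond the directly strict case, and Example 4 shows that exotic functions would have to enter such a characterization. We have also not tested how well classical provers perform on guarded queries.
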